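\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}{\hfill$\blacksquare$\vspace{1ex}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\allowdisplaybreaks

\title{\LARGE\bf Dimension-Free Convergence Times for Asynchronous Pull-Based Triggering in Max-Norm Nonexpansive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under pull-based triggering, an agent evaluates its feedback at its own triggering times and holds it in between. We bound the resulting loss of speed in fixed, delay-free networks $\dot x_i=d_i(F_i(x)-x_i)$, where $F$ is nonexpansive in the maximum norm and has a fixed point. The triggering times are arbitrary, provided they do not accumulate and agent $i$ never waits longer than $\theta/d_i$, with $\theta<1$. The residual is shown to be $O(t^{-1/2})$, uniformly in $F$ and in the number of agents. If the continuous flow halves the distance to the equilibria in time $T_*$ and all inter-event times are at most $\theta/\max_i d_i$, the triggered system does so in time $CT_*/(1-\theta)$, with $C$ absolute. Under agent-wise bounds an extra factor appears. It is necessary in general, but not for linear consensus on digraphs with a spanning tree. A self-triggered principle with locally chosen dwell times follows. Finally, among hold profiles that depend only on the elapsed time, every profile other than the constant-velocity one is exponentially slow on directed cycles for some schedule.
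\end{abstract}

\section{Introduction}
Consensus protocols bring a group of agents to a common value by local averaging. The basic model is $\dot x=-Lx$, with $L$ the Laplacian of a weighted digraph. The distance between two of its solutions never grows in the maximum norm, and many nonlinear protocols share this property. We therefore study all networks of the form
\begin{align}\label{flow}
\dot x_i=q_i(x):=d_i\big(F_i(x)-x_i\big),\quad i=1,\dots,m,
\end{align}
where $d_i>0$ and $F$ is nonexpansive in the maximum norm.

Event-triggered control replaces continuous feedback by occasional updates. It was applied to undirected consensus in \cite{DFJ}, and combinational measurements were introduced in \cite{Fan}. Yi, Lu and Chen \cite{YLC} named this form of feedback \emph{pull-based} and proved exponential consensus on digraphs with a spanning tree. Later work gave exponential rates \cite{NC} and designable dwell times \cite{BN} on balanced digraphs, and adaptive protocols on general ones \cite{CLLD}. For the related broadcast model, \cite{LLJC} showed that inter-event times below the inverse in-degree suffice for consensus. The arguments in these works use quadratic Lyapunov functions or products of stochastic matrices. They leave open how the triggered system compares with the actual convergence time of the flow it imitates.

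The pull-based implementation of (\ref{flow}) is
\begin{align}\label{pull}
\dot x_i(t)=q_i\big(x(t^i_k)\big),\quad t\in[t^i_k,t^i_{k+1}),
\end{align}
where $0=t^i_1<t^i_2<\cdots\to\infty$. Our only further requirement is
\begin{align}\label{mesh}
t^i_{k+1}-t^i_k\le\min\{\theta/d_i,\,h\}
\end{align}
for some $\theta\in(0,1)$ and $h>0$. One may always take $h=\theta/\min_i d_i$. The results hold for every such schedule, and hence also for schedules produced by state-dependent rules.

It is useful to recall a classical special case. If $d_i=1$ and all agents trigger together at intervals $\alpha_k$, then (\ref{pull}) is the Krasnosel'ski\u{\i}--Mann iteration
\begin{align*}
x(k+1)=(1-\alpha_k)x(k)+\alpha_kF(x(k)).
\end{align*}
Its residual is $O((\sum_k\alpha_k(1-\alpha_k))^{-1/2})$ in every normed space. Baillon and Bruck \cite{BB} proved this for constant steps, and Cominetti, Soto and Vaisman \cite{CSV} in general; see \cite{BC} for sharpness. For asynchronous iterations in the maximum norm, convergence is known even with bounded delays \cite{TBT}. The dimension-free rates for deterministic schedules that we know of, however, require a strict contraction toward a fixed point \cite{FJ}.

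Relative to this literature, the paper makes three contributions, all for networks that have an equilibrium. Here $d=\max_id_i$.
(i) The order of the Baillon--Bruck bound survives every schedule satisfying (\ref{mesh}) (Theorem \ref{t1}).
(ii) Convergence times transfer from (\ref{flow}) to (\ref{pull}) (Theorem \ref{t2}). A half-life $T_*$ becomes at most $C(1+\frac{dh}{1-\theta})(T_*+h)$, whatever the size, topology or nonlinearity. Neither $dh$ nor $1/(1-\theta)$ can be dropped in general. For linear consensus with a spanning tree the bound improves to $C(T_*+h)/(1-\theta)$ (Theorem \ref{t3}).
(iii) This robustness is special to the hold used in \cite{YLC}. Every nonlinear hold profile depending only on the elapsed time is exponentially slow on directed cycles for some schedule (Theorem \ref{t5}). This includes the standard asynchronous models of \cite{TBT} and \cite{XW}.

Several tools are borrowed. Our pair of backward walks adapts the fox-and-hare race of \cite{CSV}, and we estimate it by a standard martingale hitting argument \cite[Ch.~17]{LP}. The comparison with the flow doubles the time variable, as in \cite{Kob,Vig}. Synchronous lazy chains were compared with continuous-time chains in \cite{CSC}. What makes the asynchronous case tractable is that the lag of agent $i$ has mean exactly $1/d_i$ under every schedule, while its variance stays bounded below.

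Section \ref{s2} fixes notation and constructs the backward walks. Section \ref{s3} proves the speed estimates, and Section \ref{s4} derives a self-triggered principle from them. Section \ref{s5} contains the lower bounds, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}
\noindent{\bf Notation}: Each $x_i$ lies in a finite-dimensional space with norm $|\cdot|$, and $\|x\|=\max_i|x_i|$. Throughout, $\|F(x)-F(y)\|\le\|x-y\|$ and the equilibrium set $\Z=\{p:F(p)=p\}$ is nonempty. We write $\rho(x)$ for the distance from $x$ to $\Z$, so that $\|q(x)\|\le2d\rho(x)$. Derivatives are right derivatives, and $C,C_1$ denote absolute constants. The flow of (\ref{flow}) is $\Phi_t$. It is nonexpansive, being a limit of compositions of the nonexpansive maps $x\mapsto x+\epsilon q(x)$, $0<\epsilon\le1/d$.

For scalar states, any order-preserving $F$ that commutes with the addition of constants is nonexpansive. This covers medians, trimmed means and undiscounted Bellman operators. It also covers
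\[
q_i(x)=\sum_ja_{ij}\psi_{ij}(x_j-x_i),\qquad d_i\ge\sum_ja_{ij},
\]
with $a_{ij}\ge0$ and $\psi_{ij}$ nondecreasing and $1$-Lipschitz. For $q(x)=-Lx$ on a digraph with a spanning tree, $\Z$ is the consensus line and $2\rho(x)=\max_ix_i-\min_ix_i$.

\begin{definition}
A number $T_*$ is a \emph{half-life} of the flow if $\rho(\Phi_{T_*}y)\le\rho(y)/2$ for all $y$.
\end{definition}

\begin{definition}
Fix a schedule satisfying (\ref{mesh}). A continuous function $x$ on $[0,\infty)$ is a \emph{pull trajectory from $t_0\ge0$} if (\ref{pull}) holds on every hold interval with $t^i_{k+1}>t_0$.
\end{definition}

A solution of (\ref{pull}) is a pull trajectory from every $t_0$. We set $x(s)=x(0)$ for $s<0$ and measure progress by
\[
R(t)=\inf_{p\in\Z}\ \max_{t-h\le s\le t}\|x(s)-p\|.
\]
Thus $R(0)=\rho(x(0))$ and $\rho(x(t))\le R(t)$. ``Induction in time'' will mean induction along the increasing sequence of all agents' triggering times.

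\begin{lemma}\label{l1}
Let $x$ be a pull trajectory from $t_0$, and let $[b,b']$ be a hold interval of agent $i$ with $b'>t_0$. For $b\le s\le r\le b'$ put $\alpha=d_i(r-s)/(1-d_i(s-b))\in[0,1)$. Then
\begin{align}
x_i(r)&=(1-\alpha)x_i(s)+\alpha F_i(x(b)),\label{val}\\
r&=(1-\alpha)s+\alpha(b+1/d_i).\label{mark}
\end{align}
For $p\in\Z$ and $t\ge t_0-h$, both $\|x(t)-p\|$ and $\|F(x(t))-p\|$ are at most $\max_{[t_0-h,t_0]}\|x-p\|$. Hence $R$ is nonincreasing on $[t_0,\infty)$.
\end{lemma}
\begin{pf}
On $[b,b']$ the graph of $x_i$ lies on a line through $(b+1/d_i,F_i(x(b)))$, which gives both identities. With $s=b$, (\ref{val}) yields $|x_i(r)-p_i|\le\|x(b)-p\|$. The rest follows by induction in time.
\end{pf}

We read these identities as a random walk backward in time. The randomness is only a device of the proof. Extend each schedule periodically to negative times, respecting (\ref{mesh}).

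A walker at agent $i$ and time $r$ makes a \emph{step} to $r^-$, the last triggering time of $i$ strictly before $r$. Let $w=r-r^-$. With probability $d_iw$ the walker \emph{leaves} the agent at time $r^-$, and otherwise it steps again. A walker at time $r$ that has not left has \emph{mark} $r$ and \emph{value} $x_i(r)$. A walker that has left at time $b$ has mark $b+1/d_i$ and value $F_i(x(b))$.

By Lemma \ref{l1} the mark is a martingale. So is the value, as long as the steps start at times greater than $t_0$. The variance of the mark in one step is
\begin{align}\label{var}
w(1/d_i-w)\in\big[(1-\theta)w/d_i,\ w/d_i\big].
\end{align}
Let $H$ be the total length of the steps made until the walker leaves. Their number has a geometric tail, so optional stopping and a union bound give
\begin{align}\label{lag}
\E H=1/d_i,\quad \operatorname{Var}H\le1/d_i^2,\quad \PP(H\le a)\le d_ia.
\end{align}

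Now place a lower walker at time $s$ and an upper walker at time $t>s$, both at agent $i$. A \emph{round} has two parts.
\begin{enumerate}
\item The upper walker steps until it leaves or arrives at $s$. A step from $r$ with $r^-<s<r$ is modified according to Lemma \ref{l1}: with probability $\alpha$ the walker leaves at $r^-$, and otherwise it moves to $s$. If it arrives at $s$ without leaving, the walkers have \emph{met}.
\item The lower walker makes ordinary steps until it leaves. If it leaves at the same time as the upper one, the walkers have also met.
\end{enumerate}
After a meeting, the upper walker copies the lower one forever. Without a meeting, the leaving times satisfy $s'<t'$, since $s'\le s^-\le t'$. The next round starts from the leaving times, at an agent chosen by an arbitrary, possibly randomized, rule that depends on the past. Let $W$ be the running sum of $w/d_i$ over all steps of the lower walker.

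\begin{lemma}\label{l2}
For every such rule and every $A>0$, the probability that at some moment $W\ge A$ and the walkers have not met is at most $3(t-s)/\sqrt{(1-\theta)A}$.
\end{lemma}
\begin{pf}
Let $\Delta$ be the upper mark minus the lower mark. It equals $t'-s'$ at the end of a round, so it is unchanged when the next round begins. It is therefore a martingale, with $\Delta_0=t-s$ and increments at agent $i$ bounded by $1/d_i$. It is nonnegative, because an upper walker that has left has mark at least $s^-+1/d_i>s$.

Put $\ell=\sqrt{(1-\theta)A/2}$. We may assume $\Delta_0<\ell$. Let $\zeta$ be the first moment at which the walkers meet, or $W\ge A$, or $\Delta\ge\ell$, or a round is about to start at an agent with $1/d_i>\ell$. The schedules are locally finite, so $\zeta$ is bounded. Since $\Delta_\zeta\le2\ell$, (\ref{var}) gives
\[
(1-\theta)\,\E W_\zeta\le\E\Delta_\zeta^2\le2\ell\Delta_0 .
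\]
Hence $\PP(W_\zeta\ge A)\le\Delta_0/\ell$.

If the walkers have not met after the first lower step of a round at agent $i$, then $\Delta$ has reached $1/d_i$ during that round. Indeed, if the upper walker left at $b\ge s$, then $\Delta$ was $b+1/d_i-s$. If it left at $s^-$, then $\Delta=1/d_i$ after that lower step. Since $W$ grows only at lower steps, the event in the lemma implies $W_\zeta\ge A$ or $\sup\Delta\ge\ell$. The latter has probability at most $\Delta_0/\ell$ by the maximal inequality. The total is at most $2\Delta_0/\ell$, and $2\sqrt2<3$.
\end{pf}

\section{Speed of pull-based triggering}\label{s3}
{\bf Firstly}, we treat a general nonexpansive $F$.

Let $x$ be a pull trajectory from $t_0$. Start the walkers at agent $i$ and at times $t>s>t_0$. After each round, move to an agent $j$ that maximizes $|x_j(t')-x_j(s')|$. Let $V$ be the norm of the difference of the two values. It is a submartingale within a round, by convexity. It does not decrease between rounds, because
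\[
|F_i(x(t'))-F_i(x(s'))|\le\|x(t')-x(s')\|.
\]
Stop when the lower walker first reaches a time $\le t_0$. At that moment $W\ge(s-t_0)/d$. Also $V\le2R(t_0)$ by Lemma \ref{l1}, and $V=0$ if the walkers have met. Lemma \ref{l2} yields
\begin{align}\label{lip}
|x_i(t)-x_i(s)|\le6R(t_0)(t-s)\sqrt{\frac{d}{(1-\theta)(s-t_0)}}.
\end{align}
This leads to the first result.

\begin{theorem}\label{t1}
Let $F$ be nonexpansive with a fixed point, and let (\ref{mesh}) hold. Every pull trajectory from $t_0$ converges to a point of $\Z$, and for $t>t_0$,
\[
\max\{\|\dot x(t)\|,\|q(x(t))\|\}\le6R(t_0)\sqrt{\frac{d}{(1-\theta)(t-t_0)}} .
\]
\end{theorem}
\begin{pf}
The bound on $\dot x$ follows from (\ref{lip}). Adding $t$ to every agent's triggering times preserves (\ref{mesh}) and the trajectory up to $t$, and makes $\dot x(t)=q(x(t))$. This gives the bound on $q$.

By Lemma \ref{l1} the trajectory is bounded, so $x(t_n)\to p$ along some sequence $t_n\to\infty$. As $q(x(t))\to0$, we have $p\in\Z$. As $\dot x\to0$, we have $\max_{[t_n-h,t_n]}\|x-p\|\to0$. Lemma \ref{l1} now gives $x(t)\to p$.
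\end{pf}

We next show that, once the trajectory has slowed down, it stays close to the flow. Fix $a>0$ and put
\[
t_1=t_0+a+h,\qquad v=6R(t_0)\sqrt{d/((1-\theta)a)} .
\]
By Theorem \ref{t1}, $x$ is $v$-Lipschitz on $[t_1-h,\infty)$, and $\bar q=q(x(t_1))$ has norm at most $v$. For $s\ge t_1$ let $z(s)=\Phi_{s-t_1}x(t_1)$ and $g(s)=F(z(s))$. Extend both $z$ and $g$ to $s<t_1$ with constant derivative $\bar q$. Then
\begin{align}\label{zg}
\dot z_i=d_i(g_i-z_i)\quad\text{on }\mathbb R .
\end{align}
Both functions are $v$-Lipschitz, since the flow and $F$ are nonexpansive. For $t\ge t_1-h$ and $s\in\mathbb R$ define
\begin{align*}
e(t,s)&=\max\{\|x(t)-z(s)\|,\ \|F(x(t))-g(s)\|\},\\
\Psi(t,s)&=\sqrt{(t-s)^2+\theta h(t-t_1+h)}+2h .
\end{align*}
We claim that $e\le v\Psi$. If $\min\{t,s\}\le t_1$, then
\[
e(t,s)\le v|t-t_1|+v|s-t_1|\le v(|t-s|+2h),
\]
which suffices. If $t,s>t_1$, then $e(t,s)=\|x(t)-z(s)\|$. Fix an agent $i$, and put $w=t-t^-$ and $\alpha=d_iw$. Let $\chi$ be a standard exponential variable, and set
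\[
\lambda=-\log(1-\alpha),\qquad \eta=\min\{\chi,\lambda\}/d_i .
\]
Variation of constants in (\ref{zg}) gives
\[
z_i(s)=\E[z_i(s-\eta);\chi\ge\lambda]+\E[g_i(s-\eta);\chi<\lambda].
\]
The two events have probabilities $1-\alpha$ and $\alpha$, and by (\ref{val}),
\[
x_i(t)=(1-\alpha)x_i(t-w)+\alpha F_i(x(t-w)).
\]
Subtracting, we obtain
\[
|x_i(t)-z_i(s)|\le\E\,e(t-w,s-\eta).
\]
Direct integration gives $\E\eta=w$ and
\begin{align*}
\E(d_i\eta)^2&=2\alpha+2(1-\alpha)\log(1-\alpha)\\
&=\sum_{n\ge2}\frac{2\alpha^n}{n(n-1)}\le\alpha^2+\alpha^3 .
\end{align*}
So $\operatorname{Var}\eta\le\alpha w^2\le\theta hw$. By concavity of the square root, $\E\Psi(t-w,s-\eta)\le\Psi(t,s)$. The claim follows by induction in time, for all $s$ at once. Taking $t=s=t_1+T$, we get
\begin{align}\label{shadow}
\|x(t_1+T)-\Phi_Tx(t_1)\|\le v\big(\sqrt{\theta hT}+3h\big).
\end{align}
The factor $\sqrt T$ is offset by $v$ when $a$ is proportional to $T$, which gives the main result.

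\begin{theorem}\label{t2}
Let $F$ be nonexpansive with a fixed point, and let (\ref{mesh}) hold. Let $r,\gamma,\varepsilon,T>0$, and suppose that $\rho(\Phi_Ty)\le\gamma r$ whenever $\rho(y)\le r$. Then every pull trajectory from $t_0$ with $R(t_0)\le r$ satisfies $R(t_0+T')\le(\gamma+\varepsilon)r$, where
\[
T'=T+h+\frac{72\,dh\,(\theta T+16h)}{(1-\theta)\varepsilon^2}.
\]
\end{theorem}
\begin{pf}
Take $a=T'-T-h$, so that $t_1+T=t_0+T'$. Lemma \ref{l1} gives $\rho(x(t_1))\le r$. On $[t_1+T-h,t_1+T]$ the trajectory moves by at most $vh$, so (\ref{shadow}) implies
\[
R(t_1+T)\le\gamma r+v\big(\sqrt{\theta hT}+4h\big).
\]
The square of the last term is at most $2v^2h(\theta T+16h)\le\varepsilon^2r^2$.
\end{pf}

\begin{corollary}\label{c1}
Suppose also that the flow has a half-life $T_*$. Then every pull trajectory from $t_0$ satisfies $R(t_0+T^\sharp)\le R(t_0)/2$, where
\[
T^\sharp=C\Big(1+\frac{dh}{1-\theta}\Big)(T_*+h).
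\]
If $h\le\theta/d$, one can take $T^\sharp=CT_*/(1-\theta)$.
\end{corollary}
\begin{pf}
Apply Theorem \ref{t2} with $T=2T_*$ and $\gamma=\varepsilon=1/4$. For the second claim, note that $\|\Phi_ty-y\|\le2dt\rho(y)$. Unless every point is an equilibrium, this forces $T_*\ge1/(4d)$, and so $h\le4T_*$.
\end{pf}

\begin{remark}
Theorem \ref{t2} works one scale $r$ at a time, so it also transfers local and non-exponential rates. If $h\le\theta/d$ and $T\ge1/(4d)$, then for fixed $\varepsilon$ we have $T'/T\to1$ as $\theta\to0$, uniformly over all networks.
\end{remark}

{\bf Secondly}, we return to the model of \cite{YLC}, with scalar states, $q(x)=-Lx$ and a spanning tree. The in-degrees may differ by any factor, so $dh$ may be very large. To remove it, we replace the worst-case variance of the walk by the variance along a typical path.

Suppose that $T_*$ is a half-life and that each inter-event time of agent $i$ is at most $\min\{\theta/L_{ii},h\}$, with $\theta/0=\infty$. Rescale time so that $T_*+h=1$. At the cost of a factor $2$ in $1/(1-\theta)$, assume $\theta\ge1/2$. Choose
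\[
d_i=\max\{L_{ii},1/2\},\qquad P=I-\operatorname{diag}(d_i)^{-1}L .
\]
Then $P$ is stochastic, $F(x)=Px$, and (\ref{mesh}) holds. Let $\xi$ be a probability vector with $\xi^\top L=0$, and let $\pi=\xi^\top P$. Applying the half-life to indicator vectors shows that each row of $e^{-rL}$ is within $2^{-\lfloor r\rfloor}$ of $\xi^\top$ in total variation.

A walker that leaves agent $i$ now moves to agent $j$ with probability $P_{ij}$. By linearity its value remains a martingale. Let $Y_0,Y_1,\dots$ be the agents visited, and let $H_n$ be the time used at $Y_n$. Take independent standard exponentials $\chi_n$ and put $G_n=\chi_n/d_{Y_n}$. With holding times $G_n$, the sequence $Y$ is the continuous-time chain with generator $-L$.

A \emph{block of length $r$} consists of the first $N$ visits, where $N=\min\{n:G_0+\dots+G_{n-1}>r\}$. Set
\[
U=\sum_{n<N}H_n,\qquad S=\sum_{n<N}d_{Y_n}^{-2}.
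\]
The law of $S$ does not depend on the starting time, and $S$ is nondecreasing in $r$.

\begin{lemma}\label{l3}
From any starting agent and time, a block of length $r$ has the following properties.
\begin{enumerate}
\item[(a)] The law of $Y_N$ is within $2^{-\lfloor r\rfloor}$ of $\pi$.
\item[(b)] $\E U\le r+2$, $\E S\le2(r+2)$ and $\E(U-r)^2\le16(r+2)$.
\item[(c)] $\E[(U-r)^2;S\le\sigma^2]\le8\sigma^2$ for every $\sigma>0$.
\item[(d)] Conditionally on $(Y_n,\chi_n)_{n\ge0}$, we have $\sum_{n<N}H_n/d_{Y_n}\ge S/8$ with probability at least $1/3$.
\end{enumerate}
\end{lemma}
\begin{pf}
The continuous-time chain is at $Y_{N-1}$ at time $r$, and $Y_N$ is one $P$-step further. This proves (a).

Write $U-r=M_N+O$, where $M_n=\sum_{k<n}(H_k-G_k)$ and $O=\sum_{k<N}G_k-r$. By (\ref{lag}), $M$ is a martingale whose increments have conditional variance at most $2d_{Y_k}^{-2}$. Also $N$ is a stopping time with finite mean. The jumps made up to time $r$ determine $S$, and given these jumps $O$ is exponential with rate $d_{Y_{N-1}}$. So $O$ has conditional mean at most $2$ and conditional second moment at most $2S$. It follows that
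\[
\E U=\E\sum_{n<N}d_{Y_n}^{-1}=r+\E O\le r+2 ,
\]
that $\E S\le2\E U$, and that $\E(U-r)^2\le2\E M_N^2+2\E O^2\le8\E S$. This proves (b).

For (c), stop $M$ also just before the sum of the $d_{Y_k}^{-2}$ would exceed $\sigma^2$. This gives $\E[M_N^2;S\le\sigma^2]\le2\sigma^2$. The same bound holds for $O$ by the conditioning above.

For (d), let $S'$ be the sum of $d_{Y_n}^{-2}$ over those $n<N$ with $H_n>1/(2d_{Y_n})$. The sequences $Y$ and $\chi$ can be drawn before the steps are made, so by (\ref{lag}) the conditional mean of $S'$ is at least $S/2$. Since $0\le S'\le S$, we have $S'\ge S/4$ with conditional probability at least $1/3$. The sum in (d) is at least $S'/2$.
\end{pf}

\begin{theorem}\label{t3}
Let $q(x)=-Lx$ on a weighted digraph with a spanning tree, and let $T_*$ be a half-life of $e^{-tL}$. Suppose that every inter-event time of agent $i$ is at most $\min\{\theta/L_{ii},h\}$. Then every pull trajectory from $t_0$ satisfies $R(t_0+T^\sharp)\le R(t_0)/2$, where
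\[
T^\sharp=C(T_*+h)/(1-\theta).
\]
\end{theorem}
\begin{pf}
We use the normalization above. If $R(t_0)>0$, an affine change of the states makes $R(t_0)=1/2$ and $x_j(t)\in[0,1]$ for all $j$ and $t\ge t_0-h$. Fix $\varepsilon=1/28$, $K=\sqrt{8/\varepsilon}$, and an integer $B$ with $2^{-B}\le\varepsilon/2$ and $16(B+2)\le\varepsilon B^2$. For a block of length $4B$ started from $\pi$, choose $\sigma>0$ such that
\begin{align}\label{quant}
\PP(S>\sigma^2)\le\varepsilon\le\PP(S\ge\sigma^2).
\end{align}
By Lemma \ref{l3}(b), $\sigma$ is bounded by an absolute constant.

\emph{Step 1: the states vary little over times of order $\sigma$.} Start two walkers at agent $j$ and at times $s<t\le s+K\sigma$, choosing new agents according to $P$. Divide the path of the lower walker into trials, each a block of length $B$ followed by a block of length $4B$. Whatever the past, a trial uses expected time at most $5B+4$. By (a), (d) and (\ref{quant}), it adds at least $\sigma^2/8$ to $W$ with probability at least $\varepsilon/6$.

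Let $A=9K^2\sigma^2/((1-\theta)\varepsilon^2)$. After $n_0=\lceil8A/\sigma^2\rceil$ successful trials we have $W\ge A$. The expected time used until then is at most
\[
6n_0(5B+4)/\varepsilon\le C_1/(1-\theta).
\]
Put $t_1=t_0+C_1/(\varepsilon(1-\theta))$, and let $s\ge t_1$. By Markov's inequality, the lower walker reaches a time $\le t_0$ with $W<A$ with probability at most $\varepsilon$. By Lemma \ref{l2}, the probability that $W$ reaches $A$ without a meeting is also at most $\varepsilon$. Stopping the difference of the values when the lower walker first reaches a time $\le t_0$, we get
\begin{align}\label{reg}
|x_j(t)-x_j(s)|\le2\varepsilon\quad\text{if }t_1\le s\le t\le s+K\sigma .
\end{align}

\emph{Step 2: all states are close to one number.} Let $t_2=t_1+K\sigma$. Start a single walker at any agent $i$ and any time $t\in[t_2+3B,t_2+3B+1]$. Run a block of length $B$, and write its final time as $t_2+r$. By (b) and Chebyshev's inequality, $r\in[B,4B]$ except with probability $\varepsilon$. When $r\in[B,4B]$, run a second block of length $r$, ending at agent $J$ and time $t'$. Otherwise draw $J$ from $\pi$. By (a), the law of $J$ is within $\varepsilon$ of $\pi$.

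The first block ends at an agent whose unconditional law is within $\varepsilon$ of $\pi$. Since $S$ is monotone in the block length, (\ref{quant}) shows that a second block with $S>\sigma^2$ occurs with probability at most $2\varepsilon$. By (c), a second block with $S\le\sigma^2$ and $|t'-t_2|>K\sigma$ occurs with probability at most $8/K^2=\varepsilon$.

Thus, outside an event of probability at most $4\varepsilon$, both blocks are run and $|t'-t_2|\le K\sigma$. In that case the walker stays at times greater than $t_0$. Stop its value at the end of the procedure, or on reaching a time $\le t_0$ if that happens first. Together with (\ref{reg}), this gives $|x_i(t)-\E x_J(t_2)|\le6\varepsilon$. Hence
\[
|x_i(t)-\pi x(t_2)|\le7\varepsilon=1/4 .
\]
As $h\le1$, we conclude that $R(t_2+3B+1)\le1/4$. Finally, $t_2+3B+1-t_0\le C/(1-\theta)$.
\end{pf}

\begin{remark}
The least half-life of $e^{-tL}$ is, up to absolute factors, its total variation mixing time. The term $h$ matters for at most one agent. Indeed, if $L_{ii}$ and $L_{jj}$ were both below $1/(4T_*)$ with $i\ne j$, the $(i,i)$ and $(j,i)$ entries of $e^{-T_*L}$ would differ by more than $1/2$. So $\theta/L_{ii}\le4T_*$ for all agents but possibly one.
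\end{remark}

\section{Distributed self-triggered principles}\label{s4}
Condition (\ref{mesh}) forces updates even when little has changed. We now let agents skip them. The rule combines the thresholds and messages of \cite{YLC} with periodic inspection, as in \cite{MC}.

The in-neighbours of $i$ are the agents on which $F_i$ depends, and initial states are exchanged at time $0$. Agent $i$ picks $0<\tau_i\le\theta/d_i$ and moves by $\dot x_i=u_i$. Let $c,\delta\ge0$ be nonincreasing functions on $\mathbb R$.
\begin{enumerate}
\item Agent $i$ stores the last triple (time, state, control) received from each in-neighbour. This determines that neighbour's current state exactly.
\item At each positive multiple $t$ of $\tau_i$, it computes $q_i(x(t))$ from these data and tests whether
\[
|u_i-q_i(x(t))|\le c(t)|q_i(x(t))|+\delta(t).
\]
\item If $t=0$ or the test fails, it sets $u_i=q_i(x(t))$ and sends $(t,x_i(t),u_i)$ to its out-neighbours.
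\end{enumerate}
Inter-event times are at least $\tau_i$, so there is no Zeno behaviour. Let $h=\max_i\tau_i$.

\begin{theorem}\label{t4}
Let $F$ be nonexpansive with a fixed point, and suppose that the flow has a half-life. Take $T^\sharp$ from Corollary \ref{c1}, or from Theorem \ref{t3} in the linear case with $d_i\ge L_{ii}$, and put $\Theta=2T^\sharp+h$. Whenever $t_0\ge0$ and $c(t_0-h)\,d\,\Theta\le1/32$, the above principle gives
\begin{align}\label{iss}
R(t_0+\Theta)\le\tfrac12R(t_0)+3\Theta\,\delta(t_0-h).
\end{align}
In particular, let $c(t)\to0$. If $\delta=0$, then $\rho(x(t))=O(2^{-t/\Theta})$. If $\delta(t)=e^{-\beta t}$ with $\beta>0$, then $\rho(x(t))=O(e^{-\gamma t})$ for every $\gamma<\min\{\beta,(\log2)/\Theta\}$.
\end{theorem}
\begin{pf}
Regard the inspection times as a schedule; it satisfies (\ref{mesh}). On a hold interval starting at $b$ we have $\dot x_i=q_i(x(b))+f_i$, where $f_i$ is constant and
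\[
|f_i|\le2d\,c(b)\rho(x(b))+\delta(b).
\]
Let $\bar f$ be the supremum of $\|f\|$ on $[t_0,t_0+\Theta]$. Define $y_i=x_i$ up to the first inspection time of agent $i$ that is $\ge t_0$, and let $y$ obey (\ref{pull}) on all later hold intervals. Then $y$ is a pull trajectory from $t_0+h$. Induction in time, as in Lemma \ref{l1}, gives for $p\in\Z$ and $t_0-h\le t\le t_0+\Theta$
\begin{align*}
\|y(t)-p\|&\le\max_{[t_0-h,t_0]}\|x-p\|+h\bar f,\\
\|x(t)-y(t)\|&\le\Theta\bar f .
\end{align*}
Applying the halving property twice to $y$, we find
\[
R(t_0+\Theta)\le R(t_0)/4+2\Theta\bar f .
\]
Also $\rho(x(t))\le R(t_0)+2\Theta\bar f$ on $[t_0-h,t_0+\Theta]$, so
\[
\bar f\le\frac{R(t_0)+2\Theta\bar f}{16\Theta}+\delta(t_0-h).
\]
Hence $2\Theta\bar f\le R(t_0)/4+3\Theta\delta(t_0-h)$, which proves (\ref{iss}). If $c(t)\to0$, then (\ref{iss}) holds for all large $t_0$, and the rates follow by iteration.
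\end{pf}

\begin{remark}
The choice $\tau_i=1/(2d_i)$, $c(t)=1/(1+\max\{t,0\})$, $\delta=0$ uses no global parameter. The constants hidden in $O(\cdot)$ depend on the network, the thresholds and the initial state.
\end{remark}

\section{Examples}\label{s5}
The following examples mark the limits of the above results.

\emph{Example 1 (the roles of $t$ and $\theta$).} As in the shift example of \cite{CSV}, let $F_i(x)=x_{i-1}$ and $d_i=1$ on a cycle of $m\ge n+2$ agents, all triggering with period $\theta$. At $t=n\theta$, the state $x_i$ is a binomial average of the initial states. For suitable initial values $\pm1$, the residual $|q_i|$ equals twice the largest $\mathrm{Bin}(n,\theta)$ probability. By Chebyshev's inequality this is at least $C^{-1}(1+(1-\theta)t)^{-1/2}$. So the order in Theorem \ref{t1} is optimal.

For $m=2$, each period multiplies $x_1-x_2$ by $1-2\theta$. Thus $\theta<1$ is needed, and so is the factor $1/(1-\theta)$ in Corollary \ref{c1} and Theorem \ref{t3}.

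\emph{Example 2 (the factor $dh$).} Take $n\ge3$ ring agents $x_j$, $j\in\mathbb Z_n$, with gain $d=2n$, and two agents $a,b$ with gain $1$. Let
\[
F_j=\operatorname{median}(x_{j-1},a,b),\qquad F_a=F_b=x_0 .
\]
Here $\Z$ is the consensus line. Along the flow, $a-b$ decays like $e^{-t}$, and $M=\max_j|x_j-a|$ satisfies
\[
\dot M\le-(d-1)M+d|a-b| .
\]
So every state is within $4e^{-t}$ times the initial range of the current value of $a$. Hence $T_*=3$ is a half-life.

Let the ring trigger with period $1/(4n)$. Let $a$ trigger at times $l/2$, and $b$ at time $0$ and at times $1/4+l/2$, for $l\ge0$. Then (\ref{mesh}) holds with $\theta=h=1/2$. Start from $x_j=\cos(2\pi j/n)$, $a=1$ and $b=-5/3$, so that $R(0)=4/3$ and $b(1/4)=-1$. Put $A(t)=\cos^{\lfloor4nt\rfloor}(\pi/n)$. Induction in time gives
\[
x_j\Big(\frac{k}{4n}\Big)=\cos^k\Big(\frac\pi n\Big)\cos\frac{2\pi(j-k/2)}{n},
\]
together with $a(t)\ge A(t)$ and $b(t)\le-A(t)$. Indeed, these inequalities make each median equal to $x_{j-1}$. In turn, $a$ always reads the value $A$, agent $b$ reads $-A$ from time $1/4$ on, and $A$ is nonincreasing.

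Since $A(t)\ge1-2\pi^2t/n$, we have $R(t)>R(0)/2$ for all $t\le n/60=dh/60$. So the factor $dh$ in Corollary \ref{c1} has the right order, even for order-preserving consensus protocols.

\emph{Example 3 (other holds).} On the directed cycle of $m$ agents, consider the rule
\begin{align}\label{prof}
x_i(t^i_k+s)=x_i(t^i_k)+\varphi(s)\big(x_{i-1}(t^i_k)-x_i(t^i_k)\big)
\end{align}
for $0<s\le t^i_{k+1}-t^i_k\le h$, with a \emph{hold profile} $\varphi:(0,h]\to[0,1]$. A constant profile is the delay-free relaxation of \cite{TBT}. The profile $1-e^{-s}$ is the protocol of \cite{XW}, in which an agent uses its own current state. The profile $\varphi(s)=s$ is (\ref{pull}). For $h\le1/2$ it halves the disagreement in time $O(m^2)$ under every schedule, by Corollary \ref{c1} and the $O(m^2)$ mixing time of the cycle.

\begin{theorem}\label{t5}
Suppose that $\varphi(s)$ is not a constant multiple of $s$ on $(0,h]$. Then there are $\lambda,\tau>0$ with the following property. For every $m\ge2$ there are initial values in $\{0,1\}$ and a schedule such that (\ref{prof}) gives, for all $k\ge0$,
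\[
\max_ix_i(k\tau)-\min_ix_i(k\tau)\ge1-2(k+2)e^{-\lambda m/4}.
\]
The inter-event times take at most three values in $(0,h]$, which do not depend on $m$.
\end{theorem}
\begin{pf}
A nonnegative additive function on $(0,h]$ is monotone and hence linear. So there are $s,s'>0$ with $\tau=s+s'\le h$ and $\varphi(\tau)\ne\varphi(s)+\varphi(s')$. Let all agents trigger at the multiples of $\tau$. In each period an agent may add one trigger at offset $s$. The states at that offset do not depend on these choices, so
\[
x_i(k\tau)=\E\,x_{i-D}((k-1)\tau)
\]
with $D\in\{0,1,2\}$. The mean of $D$ is $\varphi(s)+\varphi(s')$ if agent $i$ adds the trigger, and $\varphi(\tau)$ otherwise. Write these two means as $\nu\pm\beta$, with $0<\beta\le1$.

In the period ending at $k\tau$, write $i-\nu k=z+lm/2$ with $l\in\mathbb Z$ and $-m/4\le z<m/4$. Agent $i$ chooses the larger mean if $z>0$, and the smaller one otherwise. We use an exponential drift bound of the kind in \cite{Haj}. Put $\lambda=\beta/8$ and $z'=z+\nu-D$, so that $|z'-z|\le2$. If $|z|\ge2$, then
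\[
\E e^{\lambda|z'|}\le e^{\lambda|z|}(1-\lambda\beta+4\lambda^2)\le e^{\lambda|z|}.
\]
If $|z|<2$, then $\E e^{\lambda|z'|}\le e^{4\lambda}\le e^{\lambda|z|}+1$.

Let $\langle y\rangle$ be the distance from $y$ to $m\mathbb Z$. Set $x_i(0)=0$ if $\langle i\rangle<m/4$, and $x_i(0)=1$ otherwise. Then
\[
x_i(k\tau)\le e^{-\lambda m/4}\big(e^{\lambda\langle i-\nu k\rangle}+k\big).
\]
This is trivial when $\langle i-\nu k\rangle\ge m/4$, and otherwise follows by induction on $k$ from the drift bound. In the same way, $1-x_i(k\tau)$ obeys this bound with $\langle i-\nu k-m/2\rangle$ in the exponent. Choosing the agents nearest to $\nu k$ and to $\nu k+m/2$ finishes the proof.
\end{pf}

In particular, the residual $\max_i|x_{i-1}-x_i|$ stays above $1/(2m)$ at the times $k\tau$ for exponentially many $k$. Theorems \ref{t1}--\ref{t3} therefore have no analogue for any nonlinear profile, however small $h$ is.

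\section{Conclusions}\label{s6}
For max-norm nonexpansive networks with an equilibrium, pull-based triggering under (\ref{mesh}) has the optimal dimension-free residual rate. It also inherits the convergence time of the continuous flow, up to factors that involve only the gains and the inter-event bounds. Among holds of the form (\ref{prof}), only constant-velocity ones behave in this way. The analysis assumes a fixed network and exact, undelayed measurements, and the absolute constants have not been optimized. The self-triggered principle never updates more often than its inspection clock, but we have not quantified how many updates it skips.

\end{document}
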